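# LINKING QUERIES IN STRATEGYPROOF LINEAR CONTEXTUAL BANDITS: FOUR ARE ENOUGH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Users of a learning system, such as an LLM router, can misreport their private contexts to escape exploration. When each user brings one query, ruling this out is known to raise the minimax regret of linear contextual bandits from order $\sqrt T$ to order $T^{2/3}$. Real users bring several queries, and the system may trade exploration on one against service on another. In this paper, we determine what this is worth when each of $T$ agents submits $H$ independent private contexts at once. Up to logarithmic factors, the minimax regret of strategyproof algorithms is $T^{4/7}$ for $H=2$, $T^{5/9}$ for $H=3$, and $T^{6/11}$ for **every** fixed $H\ge4$. Thus a second query already breaks the $T^{2/3}$ barrier, a fifth does not change the exponent, and no fixed number restores $\sqrt T$. Our lower bounds hold even if the system knows the true parameter. We match them with Confidence-Gated Nomination (CGN), in which the agent decides which of her queries bears the risk of exploration. CGN also has polylogarithmic problem-dependent regret, and $\widetilde O(\sqrt T)$ regret for every fixed type distribution when $H\ge2$.

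## 1 INTRODUCTION

A contextual bandit algorithm learns by sometimes giving an agent an action that looks inferior. If her context is private, she may report another one to obtain a better action. Hu & Duan (2025) introduced this problem and studied strategyproof algorithms, under which no misreport raises an agent's reward as measured by a public estimate. Anonymous (2026) proved that such algorithms have minimax regret $\widetilde\Theta(T^{2/3})$, and attained this rate together with polylogarithmic problem-dependent regret. The obstacle is that an agent who slightly dislikes an action can pose as one who strongly dislikes it. Cheap exploration on the first then forces costly exploration on the second.

Both works give each agent exactly one query. Yet a user of an LLM router may submit a batch of unrelated prompts. She cannot credibly say how much she cares about a prompt, but she can credibly say which prompt she cares about least.

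The idea of eliciting intensities by linking independent decisions is due to Jackson & Sonnenschein (2007) and, in voting, Casella (2005). In these static problems, the cost of incentive constraints vanishes as the number of decisions grows (Jackson & Sonnenschein, 2007). The loss that remains with finitely many decisions is studied by Hortala-Vallve (2010) and Ball & Kattwinkel (2023). In bandits, Immorlica et al. (2019) incentivize exploration by heterogeneous agents who each face one decision. Banihashem et al. (2026) let each agent control several consecutive decisions without a mechanism, and show that learning typically fails. To our knowledge, the following question has not been asked:

*How does the minimax regret of strategyproof learning depend on the number of queries that each agent brings?*

One might expect the exponent to stay at $2/3$, since finite linking leaves a constant loss in static problems. One might instead expect it to tend to $1/2$ as $H$ grows. Neither is true.

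Table 1: Regret as a function of $T$, up to logarithmic factors.

| Queries per agent | Minimax regret | Worst case for a fixed type distribution | Source |
|---|---|---|---|
| $H=1$ | $T^{2/3}$ | $T^{2/3}$ | Anonymous (2026) |
| $H=2$ | $T^{4/7}$ | at most $\sqrt T$ | Thms. 1, 2 |
| $H=3$ | $T^{5/9}$ | at most $\sqrt T$ | Thms. 1, 2 |
| any fixed $H\ge4$ | $T^{6/11}$ | at most $\sqrt T$ | Thms. 1, 2 |

We make three contributions.

- **Lower bounds.** Section 3 proves the minimax lower bounds of Table 1 with two actions, two dimensions and at most three types. The constants do not depend on $H$.
- **A matching algorithm.** Section 4 presents CGN, which never links more than four queries. Its analysis rests on an inequality for arbitrary distributions of stakes (Lemma 2), which is our main technical result.
- **The role of foresight.** If an agent sees her queries one at a time, two queries give $\widetilde O(\sqrt T)$ regret uniformly over type distributions (Proposition 1). The intermediate exponents arise because she knows her whole batch when she reports.

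Exponents strictly between $1/2$ and $2/3$ do not occur in finite partial monitoring (Bartók et al., 2014). Lattimore (2022) found the exponent $4/7$ for a different notion of regret, in a model without incentives.

## 2 PROBLEM FORMULATION

We use the frequentist model of Anonymous (2026), with $H$ queries per agent. There is a set $\mathcal K$ of $K$ actions, a set $\mathcal M$ of $M\ge2$ types, and known features $\phi(m,a)\in\mathbb R^d$ of norm at most one. The type distribution $\beta$ is known, and $\beta_{\min}=\min_m\beta_m>0$. The unknown parameter satisfies $\|\theta^*\|\le L/2$, where $L\ge2$.

In round $t$, a new agent privately observes types $I_{t,1},\dots,I_{t,H}$, drawn independently from $\beta$. She reports a profile $\mathbf I'_t\in\mathcal M^H$. Given the history $\mathcal F_t$, the system draws $(A_{t,1},\dots,A_{t,H})\sim\pi(\mathbf I'_t\mid\mathcal F_t)$ and observes
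$$r_{t,i}=\langle\phi(I_{t,i},A_{t,i}),\theta^*\rangle+\eta_{t,i},\qquad i=1,\dots,H.$$
Given the past and the current types and actions, the noises are independent and $\sigma$-sub-Gaussian. With $\phi_{t,i}=\phi(I'_{t,i},A_{t,i})$ and $\lambda>0$, the public estimate is
$$\hat\theta_t=V_t^{-1}\sum_{s<t}\sum_i\phi_{s,i}r_{s,i},\qquad V_t=\lambda I+\sum_{s<t}\sum_i\phi_{s,i}\phi_{s,i}^\top .$$

Let $a_m^*$ and $\hat a_m^t$ be optimal actions for type $m$ under $\theta^*$ and $\hat\theta_t$. The true and estimated gaps are
$$\Delta_{m,a}=\langle\phi(m,a^*_m)-\phi(m,a),\theta^*\rangle,\qquad \hat\Delta_t(m,a)=\langle\phi(m,\hat a^t_m)-\phi(m,a),\hat\theta_t\rangle .$$
Let $\Delta_{\min}$ be the smallest positive true gap.

**Definition 1 (Strategyproofness).** *A policy is strategyproof if, for every round, every history and all $\mathbf m,\mathbf j\in\mathcal M^H$,*
$$\mathbb E_{A\sim\pi(\mathbf m\mid\mathcal F_t)}\sum_i\langle\phi(m_i,A_i),\hat\theta_t\rangle\ \ge\ \mathbb E_{A\sim\pi(\mathbf j\mid\mathcal F_t)}\sum_i\langle\phi(m_i,A_i),\hat\theta_t\rangle .$$

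As in the single-query model, agents facing a strategyproof policy report truthfully.

**Definition 2 (Regret).** *The regret on an instance $\nu=(\phi,\beta,\theta^*)$ is $R_T(\pi;\nu)=\mathbb E\sum_{t\le T}\sum_{i\le H}\Delta_{I_{t,i},A_{t,i}}$. For fixed $K,d\ge2$, the minimax regret is $R_T^*(H)=\inf_\pi\sup_\nu R_T(\pi;\nu)$. Here $\pi$ is strategyproof and is given $(\phi,\beta,T)$. The instance has at most $K$ actions, dimension at most $d$, and any finite number of types.*

Our exponents are
$$\rho_H=\frac{\kappa_H+1}{2\kappa_H+1},\qquad\text{where }\kappa_1=1\text{ and }\kappa_H=\min\{H+1,5\}\text{ for }H\ge2 .$$
Thus $\rho_H=\frac23,\frac47,\frac59,\frac6{11},\frac6{11},\dots$ The notation $\widetilde O$ hides powers of $\log T$ and constants depending on $H,L,\sigma,\lambda$.

## 3 REGRET LOWER BOUND FOR STRATEGYPROOF ALGORITHMS

**Theorem 1.** *There are $c,T_0>0$, depending only on $\sigma>0$, with the following property. For every $H\ge1$ and $T\ge T_0$, there is an instance $\nu$ with $K=d=2$, $M\le3$ and Gaussian noise on which every strategyproof policy has*
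$$R_T(\pi;\nu)\ge c\,T^{\rho_H}.$$
*Moreover, if $2\le H\le4$ and $T^{-1/(2H+3)}\le w\le c$, there is such an instance with $\beta_{\min}=w$ on which every strategyproof policy has $R_T(\pi;\nu)\ge c\sqrt{T/w}$.*

The instance does not depend on the policy, so the bound applies to a system that knows $\theta^*$. Even that system must collect enough data to correct the public estimate.

The construction has a *hard* type with a small gap and an *easy* type with a large gap. A hard query can be explored cheaply when the same agent also holds an easy query, which serves as collateral. If easy queries have frequency $w$, collateral arrives at rate about $w$. Faster exploration must involve agents who hold only hard queries. They can pose as agents who hold only easy ones, so each additional sample costs about $w^H$. Balancing these effects gives the exponent $(H+2)/(2H+3)$.

A second construction dilutes the batch with *null* queries, for which all actions are equal. Agents with three relevant queries then become negligible, whatever $H$ is. This gives $6/11$, and the two constructions tie at $H=4$. The proof is in Appendix A.

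## 4 CONFIDENCE-GATED NOMINATION

A *nomination menu* consists of an action $a$ and a vector $p\in(0,1]^k$ with $1\le k\le\min\{H,4\}$. The agent nominates one of her first $k$ queries. If she nominates query $i$, it receives $a$ with probability $p_i$. Every other decision is greedy. The system makes her best nomination for her, using her report.

Let $S_1,S_2,\dots$ be independent copies of a finitely supported *stake* $S\in[0,1]$, which will be the normalized estimated gap of $a$. Put $G(s)=\Pr(S\ge s)$ and define
$$\operatorname{cost}(p)=\mathbb E\min_{i\le k}p_iS_i,\qquad \operatorname{rate}(p,s)=p_1\prod_{i=2}^kG(p_1s/p_i).$$
The cost is the agent's expected normalized loss. The rate is the probability that query 1 is nominated and explored when its stake is $s$, with ties resolved in favor of query 1.

For $\varepsilon\in(0,1)$, let $\delta$ be the power of two in $(\varepsilon/2,\varepsilon]$. Call $p$ *$\varepsilon$-affordable* if its entries lie in the grid $\{1,\frac12,\dots,\delta\}$ and $\operatorname{cost}(p)\le2\varepsilon\ln(e/\varepsilon)$. The one-entry vector $(\delta)$ is always affordable.

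CGN offers a uniformly random affordable menu. It uses
$$w_t=\max\big\{(t+1)^{-1/(2\kappa_H+1)},\ \beta_{\min}\mathbf 1\{H\ge2\}\big\},\qquad \varepsilon_t=\big((t+1)w_t\big)^{-1/2},\tag{1}$$
and the confidence radius $\alpha=\sigma\sqrt{2\ln T+d\ln(1+HT/(\lambda d))}+\sqrt\lambda L$.

---

**Algorithm 1** Confidence-Gated Nomination (CGN)

The gate is initially open. In round $t=1,\dots,T$:

1. Close the gate permanently if $\hat\Delta_t(m,a)>2\alpha\|\phi(m,\hat a^t_m)-\phi(m,a)\|_{V_t^{-1}}$ for all $m$ and all $a\ne\hat a^t_m$.
2. Receive the report $(m_1,\dots,m_H)$ and set $A_{t,i}=\hat a^t_{m_i}$ for all $i$.
3. If the gate is open:
   - Draw $a$ uniformly from $\mathcal K$.
   - Let $D_t=\max\{1,\max_{m,a'}\hat\Delta_t(m,a')\}$, and let $S=\hat\Delta_t(m,a)/D_t$ with $m\sim\beta$.
   - Draw $p$ uniformly from the $\varepsilon_t$-affordable vectors for $S$.
   - Let $i$ be the smallest minimizer of $p_i\hat\Delta_t(m_i,a)$. With probability $p_i$, reset $A_{t,i}=a$.
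4. Play the actions and update the estimate.

---

The use of a confidence gate follows Anonymous (2026). It is needed only for Theorem 3.

**Lemma 1.** *CGN is strategyproof.*

The next lemma shows that every stake is explored by some affordable menu. We read $\varepsilon/0$ as $\infty$.

**Lemma 2.** *Let $w,\varepsilon\in(0,1)$. Suppose that $\varepsilon\ge w^{\kappa_H}$, or that $H\ge2$ and every atom of $S$ has mass at least $w$. Then, for every $s$ in the support of $S$, some $\varepsilon$-affordable $p$ satisfies*
$$\operatorname{rate}(p,s)\ \ge\ \frac w2\min\Big\{\frac\varepsilon s,\ \max\{G(s),\varepsilon\}\Big\}.$$

Without incentives, inverse-gap weighting explores a query of stake $s$ at rate about $\min\{1,\varepsilon/s\}$ (Abe & Long, 1999; Foster & Rakhlin, 2020). Lemma 2 loses a factor $w$ relative to this, while the cap $G(s)$ will cost only a logarithm. Appendix B proves both lemmas and all the results below.

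**Theorem 2.** *On every instance, $R_T(\pi^{\rm CGN};\nu)\in\widetilde O(Kd^2\,T^{\rho_H})$. If $H\ge2$, then also $R_T(\pi^{\rm CGN};\nu)\in\widetilde O\big(Kd^2\sqrt{T/\beta_{\min}}\big)$. Consequently, for every fixed $H$,*
$$R_T^*(H)\in\widetilde\Theta(T^{\rho_H}).$$

The first bound does not depend on $M$ or $\beta$. The second shows that the lower-bound instances of Anonymous (2026), whose type distribution does not vary with $T$, have regret $\widetilde O(\sqrt T)$ once agents bring two queries. For $2\le H\le4$, Theorem 1 shows that the dependence on $\beta_{\min}$ is also tight. We have not optimized the dependence on $K$ and $d$.

**Theorem 3.** *If every type has a unique optimal action, then*
$$R_T(\pi^{\rm CGN};\nu)\in O\Big(\frac{K^2d^4\operatorname{polylog}T}{\beta_{\min}\Delta_{\min}^2}\Big).$$

Finally, consider a *sequential* variant. The agent sees and reports one type at a time, and each action is chosen before her next type is drawn. The estimate is still updated between agents. Strategyproofness now means that truthful reporting maximizes her expected total estimated reward among all reporting strategies.

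**Proposition 1.** *In the sequential variant with $H\ge2$, a strategyproof policy has regret $\widetilde O(Kd^2\sqrt T)$ on every instance.*

## 5 CONCLUSION

We determined the minimax regret exponent of strategyproof linear contextual bandits for every fixed number of queries per agent. It falls from $2/3$ through $4/7$ and $5/9$ to $6/11$, and then stops. Letting the agent nominate one of at most four queries is optimal.

Our algorithm uses the type distribution and independence within a batch. We do not know whether the same rates are attainable when $\beta$ is unknown. The sharp dependence on $K$ and $d$ also remains open, as does the rate when $H$ grows with $T$.

## A MISSING DETAILS FOR SECTION 3

We prove Theorem 1.

**The instance.** The types are easy, hard and, when $H\ge5$, null. Set $\phi(\text{easy},1)=e_1$ and $\phi(\text{hard},2)=e_2$, and let all other features be zero. For an integer $n\ge4\sigma^2$, let $\Delta=\sigma/\sqrt n$ and $\theta^*=(1/2,\Delta)$. The noise is $\mathcal N(0,\sigma^2)$. An easy query loses $1/2$ under action 2, and a hard query loses $\Delta$ under action 1.

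A *sample* is a hard query that receives action 2. Generate the rewards of successive samples in advance, and let $Z_j$ be the sum of the first $j$. Since $V_t$ is diagonal, $\hat\theta_t^{(2)}=Z_j/(\lambda+j)$ when $j$ samples precede round $t$.

Let $\mathcal B$ be the event that $Z_j<0$ for all $n\le j\le2n$. With $\Phi$ the standard normal distribution function, $\Pr(Z_n\le-3\sigma\sqrt n)=\Phi(-4)$. The next $n$ steps have total drift $\sigma\sqrt n$. By Kolmogorov's inequality, their centered partial sums stay below $2\sigma\sqrt n$ with probability at least $3/4$. Hence $\Pr(\mathcal B)\ge p_0:=\frac34\Phi(-4)$.

**The incentive constraint.** Fix an integer $J\le4$ and suppose $r:=\beta_{\rm hard}/\beta_{\rm easy}\ge1$. Call a profile, and its round, *exposed* if it has no easy query and at most $J$ hard queries. For an exposed $\mathbf m$, obtain $\mathbf m'$ by changing every hard query to easy. This map is injective, and $\Pr(\mathbf m)\le r^J\Pr(\mathbf m')$.

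Let $q_i(\mathbf m)$ be the probability that query $i$ receives action 2 under report $\mathbf m$. If $\hat\theta_t^{(2)}<0$, Definition 1 gives
$$\sum_{i:\,m_i=\rm hard}q_i(\mathbf m)\le\sum_{i:\,m'_i=\rm easy}q_i(\mathbf m').$$
Let $X$ count the samples taken in exposed rounds with $\hat\theta_t^{(2)}<0$. Multiply by $\Pr(\mathbf m)$, sum over exposed profiles and rounds, and take expectations. Each easy query given action 2 loses $1/2$, so
$$\mathbb EX\le2r^JR_T.\tag{2}$$

**A general bound.** Let $\mu=H\beta_{\rm hard}$. Let $Y$ count the hard queries in non-exposed rounds, and suppose $\mathbb EY\le Tu$. Assume that $n$ exceeds a large constant depending on $\sigma$, and that
$$12Tu/p_0\le n\le T\mu/8.\tag{3}$$
Let $N$ be the number of samples and $N_{\rm hard}$ the number of hard queries. A Chernoff bound gives $\Pr(N_{\rm hard}<T\mu/2)\le e^{-n}\le p_0/3$. So one of the following events has probability at least $p_0/3$.

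- $\{N<2n,\ N_{\rm hard}\ge T\mu/2\}$. Here at least $T\mu/4$ hard queries receive action 1. Hence $R_T\ge p_0\Delta T\mu/12$.
- $\mathcal B\cap\{N\ge2n\}$. Consider a sample with index in $(n+4,2n]$. If its round is exposed, that round began with between $n$ and $2n$ samples, so $\hat\theta_t^{(2)}<0$. Thus $X+Y\ge n-4\ge n/2$ on this event. By (2) and (3), $2r^JR_T\ge p_0n/6-Tu\ge p_0n/12$.

In both cases,
$$R_T\ge\frac{p_0}{24}\min\Big\{\frac{\sigma T\mu}{\sqrt n},\ \frac n{r^J}\Big\}.\tag{4}$$

**Case $H=1$.** Take $\beta_{\rm easy}=\beta_{\rm hard}=1/2$, $J=1$, $u=0$ and $n=\lceil T^{2/3}\rceil$. Then (4) is $\Omega(T^{2/3})$.

**Case $2\le H\le4$.** Take $\beta_{\rm easy}=w$, $\beta_{\rm hard}=1-w$ and $J=H$. A hard query in a non-exposed round has an easy companion, so $u=12w$ is valid. Let $n=\lceil144Tw/p_0\rceil$. Condition (3) holds for small $w$ and large $T$, and (4) is
$$\Omega\big(\min\{\sqrt{T/w},\ Tw^{H+1}\}\big).$$
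For $w\ge T^{-1/(2H+3)}$ the minimum is $\sqrt{T/w}$. At the endpoint it equals $T^{(H+2)/(2H+3)}=T^{\rho_H}$.

**Case $H\ge5$.** Let $w=T^{-1/11}$. Take $\beta_{\rm hard}=w/H$ and $\beta_{\rm easy}=w^2/H$, with the remaining mass on the null type, and take $J=2$. Then $\mu=w$ and $r=1/w$. A hard query in a non-exposed round has an easy companion or two hard companions. Therefore $\mathbb EY\le Tw(w^2+w^2/2)$, and $u=2w^3$ is valid. With $n=\lceil24Tw^3/p_0\rceil$, condition (3) holds for large $T$, and (4) is
$$\Omega\big(\min\{\sqrt{T/w},\ Tw^5\}\big)=\Omega(T^{6/11}).$$
No constant depends on $H$. ∎

## B MISSING DETAILS FOR SECTION 4

### B.1 Proof of Lemma 1

When the gate is closed, truthful reporting gives every query its greedy action. When it is open, condition on $(a,p)$, which does not depend on the report. Let $\mathbf m$ be the true profile. Any report that causes query $i$ to be nominated has estimated loss at least $p_i\hat\Delta_t(m_i,a)$ relative to greedy service. The truthful report has loss exactly $\min_ip_i\hat\Delta_t(m_i,a)$. ∎

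### B.2 Proof of Lemma 2

Put $x_0=w\min\{\varepsilon/s,G(s)\}$. If $x_0\le\varepsilon$, the required rate is at most $\varepsilon/2$, and $p=(\delta)$ works. This covers $H=1$, where $x_0\le w\le\varepsilon$. If $H\ge2$ and $s=0$, then $p=(1,\delta)$ has cost at most $\varepsilon$ and rate one.

So assume $H\ge2$, $s>0$ and $x_0>\varepsilon$. Then $G(s)>\varepsilon$, and the required rate is $x_0/2$.

**Logarithmic coordinates.** Define $g:\mathbb R\to[0,\infty]$ and numbers $h,B,b,U$ by
$$w^{g(\ell)}=G(sw^{-\ell}),\qquad h=g(0),\qquad w^B=x_0,\qquad w^b=x_0s/\varepsilon,\qquad w^U=s .$$
The function $g$ is nondecreasing, takes finitely many values, and is infinite on $(U,\infty)$. Also
$$b\ge1,\qquad B\ge1+h,\qquad w^{U-b+B}=\varepsilon .$$

A *design* is a nonempty list of reals $(u_1,\dots,u_k)$ such that $c:=B-\sum_ig(u_i)\ge0$ and $c+u_i\ge0$ for all $i$. A real $\ell$ *violates* the design if
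$$\ell>b+g(\ell)+\sum_i\big(g(u_i+\ell)-g(u_i)\big).\tag{5}$$

Let $n=\min\{H-1,3\}$, so that $\kappa_H=n+2$. Under the first hypothesis of the lemma, $U-b+B\le n+2$. Under the second, every finite value of $g$ is at most $1\le B$. In either case, Lemma 3 in Appendix C gives a design of length at most $n$ with no violator.

**From a design to a menu.** Let $p=(w^c,w^{c+u_1},\dots,w^{c+u_k})\in(0,1]^{k+1}$. Its rate at $s$ is $w^{c+\sum_ig(u_i)}=x_0$. Write any $y>0$ as $y=sw^{c-\ell}$. Since (5) fails,
$$y\Pr\big(\min_ip_iS_i\ge y\big)=\varepsilon\,w^{\,b-\ell+g(\ell)+\sum_i(g(u_i+\ell)-g(u_i))}\le\varepsilon .$$
Hence $\operatorname{cost}(p)\le\int_0^1\min\{1,\varepsilon/y\}\,dy=\varepsilon\ln(e/\varepsilon)$.

Since $p_1\ge x_0>\delta$, we can round $p_1$ down to the grid. Round the other entries up to the grid. The rate remains at least $x_0/2$. If some entry was below $\delta$, it becomes $\delta$, and the new cost is at most $\varepsilon$. Otherwise the cost at most doubles. ∎

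### B.3 Proof of Theorem 2

**Preliminaries.** Theorem 2 of Abbasi-Yadkori et al. (2011), applied to the queries in order, states that with probability at least $1-1/T$, for all $t$,
$$\|\hat\theta_t-\theta^*\|_{V_t}\le\sigma\sqrt{2\ln T+\ln(\det V_t/\lambda^d)}+\sqrt\lambda\|\theta^*\| .$$
Thus $\mathcal E_t=\{\|\hat\theta_s-\theta^*\|_{V_s}\le\alpha\text{ for all }s\le t\}$ has probability at least $1-1/T$ for $t\le T$. On $\mathcal E_t$ we have $D_t\le D:=1+L+2\alpha/\sqrt\lambda$.

Since $V_{t+1}\preceq(1+H/\lambda)V_t$ and $\operatorname{tr}\big(V_{t+1}^{-1}(V_{t+1}-V_t)\big)\le\ln(\det V_{t+1}/\det V_t)$,
$$\sum_{t\le T}\sum_i\|\phi_{t,i}\|^2_{V_t^{-1}}\le W:=\Big(1+\frac H\lambda\Big)d\ln\Big(1+\frac{HT}{\lambda d}\Big).\tag{6}$$
Because $\varepsilon_t\ge(T+1)^{-1/2}$, each round has at most $P=O(\log^4T)$ grid vectors.

Call round $t$ *active* if $\mathcal E_t$ holds and the gate is open after step 1. This event is determined by $\mathcal F_t$. The active rounds form an initial segment $1,\dots,\tau$.

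**Inactive rounds.** Rounds in which $\mathcal E_t$ fails contribute at most $HL$ to the expected regret. Suppose that $\mathcal E_t$ holds and the gate closed in round $s\le t$. For $a\ne\hat a^s_m$, put $z=\phi(m,\hat a_m^s)-\phi(m,a)$. The closing test gives
$$\langle z,\theta^*\rangle>\alpha\|z\|_{V_s^{-1}}\ge\alpha\|z\|_{V_t^{-1}}.$$
So $\hat a^s_m$ is uniquely optimal under both $\theta^*$ and $\hat\theta_t$, and round $t$ has no regret.

**One active round.** We reduce regret to squared prediction error, as in Foster & Rakhlin (2020). Condition on $\mathcal F_t$ and drop the index $t$. Define
$$q(m,a)=\frac1H\sum_i\Pr(A_i=a\mid I_i=m),\qquad \xi(m,a)=\langle\phi(m,a),\hat\theta-\theta^*\rangle .$$
The expected regret of the round is $H\sum_{m,a}\beta_mq(m,a)\Delta_{m,a}$, where
$$\Delta_{m,a}=\hat\Delta(m,a)+\xi(m,a)+\big[-\xi(m,a_m^*)-\hat\Delta(m,a_m^*)\big].\tag{7}$$
By affordability, the first term contributes at most $2D\varepsilon\ln(e/\varepsilon)$.

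Let $G_a$ be the tail function of the stake of action $a$. Put $s_{m,a}=\hat\Delta(m,a)/D_t$ and $v_{m,a}=\varepsilon/\max\{G_a(s_{m,a}),\varepsilon\}$. Since $\Pr(G_a(S)\le y)\le y$ for all $y\ge0$,
$$\sum_m\beta_mv_{m,a}\le\varepsilon\Big(1+\int_1^{1/\varepsilon}\frac{dy}y\Big)=\varepsilon\ln(e/\varepsilon).\tag{8}$$

By (1), either $\varepsilon=w^{\kappa_H}$, or $H\ge2$ and $w=\beta_{\min}$. So Lemma 2 applies. Each affordable menu is drawn with probability at least $1/(KP)$, and hence
$$q(m,a)\ge\frac{w\varepsilon}{2HKP\max\{s_{m,a},v_{m,a}\}}.$$
Set $\Gamma=HKP/(2w\varepsilon)$. Using the AM–GM inequality and $D_t\ge1$,
$$|\xi(m,a)|\le\Gamma q(m,a)\xi(m,a)^2+\frac1{4\Gamma q(m,a)}\le\Gamma q(m,a)\xi(m,a)^2+\hat\Delta(m,a)+v_{m,a}.$$
The bracket in (7) is therefore at most $\sum_a\big(\Gamma q(m,a)\xi(m,a)^2+v_{m,a}\big)$. For the middle term, use $\xi\le\Gamma\xi^2+1/(4\Gamma)\le\Gamma\xi^2+\varepsilon$.

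Now apply (8) and $1/(w_t\varepsilon_t)=(t+1)\varepsilon_t$. The conditional regret of an active round is at most
$$(2D+HK+H)\,\varepsilon_t\ln(e/\varepsilon_t)+HKP\,(t+1)\varepsilon_t\,\mathbb E\Big[\sum_i\langle\phi_{t,i},\hat\theta_t-\theta^*\rangle^2\,\Big|\,\mathcal F_t\Big].$$

**Summation.** The sequence $\varepsilon_t$ is nonincreasing, so $(t+1)\varepsilon_t\le2\sum_{s\le\tau}\varepsilon_s$ for $t\le\tau$. By (6), the squared errors in active rounds sum to at most $\alpha^2W$ on every sample path. The tower property gives
$$R_T\le C\,\mathbb E\sum_{t\le\tau}\varepsilon_t+HL,\qquad C=(2D+HK+H)\ln(e/\varepsilon_T)+2HKP\alpha^2W .\tag{9}$$
Here $C\in\widetilde O(Kd^2)$. Since $\varepsilon_t\le t^{\rho_H-1}$, the sum is at most $2T^{\rho_H}$. If $H\ge2$, then also $\varepsilon_t\le(t\beta_{\min})^{-1/2}$, and the sum is at most $2\sqrt{T/\beta_{\min}}$. Lemma 1 and Theorem 1 then give the minimax statement. ∎

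### B.4 Proof of Theorem 3

Suppose $\mathcal E_t$ holds and $\|\phi(m,a)\|_{V_t^{-1}}<\Delta_{\min}/(6\alpha)$ for all $m,a$. For $a\neq a_m^*$ and $z=\phi(m,a_m^*)-\phi(m,a)$, we get
$$\langle z,\hat\theta_t\rangle>2\Delta_{\min}/3>2\alpha\|z\|_{V_t^{-1}},$$
so the gate closes.

Every active round therefore has a pair $(m,a)$ with $\|\phi(m,a)\|_{V_t^{-1}}\ge\Delta_{\min}/(6\alpha)$. Through the menu $(a,(\delta))$, this pair is played with probability at least $\beta_{\min}\varepsilon_t/(2KP)$. Taking expectations in (6) gives
$$\mathbb E\sum_{t\le\tau}\varepsilon_t\le\frac{72KP\alpha^2W}{\beta_{\min}\Delta_{\min}^2}.$$
Substitute this into (9). ∎

### B.5 Proof of Proposition 1

Run CGN with $w_t=1$ and $\varepsilon=\varepsilon_t=(t+1)^{-1/2}$, and change the menu for action $a$ as follows.

- If $\mathbb ES\le\varepsilon$, give query 1 action $a$.
- Otherwise, draw $p_1$ uniformly from the grid and set $p_2=\varepsilon/\mathbb ES$. Nominate query 1 if its reported stake $s$ satisfies $p_1s\le\varepsilon$, and query 2 if not.

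In the first case, reports affect only greedy decisions. In the second, the nomination is made before the agent sees query 2. A strategy that nominates query 2 has expected normalized loss at least $p_2\mathbb ES=\varepsilon$, and one that nominates query 1 loses at least $p_1S_1$. Truthful reporting attains the smaller value, so the policy is strategyproof.

The cost is at most $\varepsilon$ in both cases. In the first, the rate is one. In the second, the largest grid point $p_1\le\min\{1,\varepsilon/s\}$ has rate at least $\frac12\min\{1,\varepsilon/s\}$. Thus the conclusion of Lemma 2 holds with $w=1$. The derivation of (9) is unchanged, and $\sum_t\varepsilon_t\le2\sqrt T$. ∎

## C TECHNICAL LEMMA

**Lemma 3.** *Let $g:\mathbb R\to[0,\infty]$ be nondecreasing, take finitely many values, and be infinite on $(U,\infty)$. Let $h=g(0)<\infty$, $b\ge1$, $B\ge1+h$ and $n\in\{1,2,3\}$. Define designs and violators as in Appendix B.2. If every design of length at most $n$ has a violator, then $g$ takes a finite value greater than $B$, and*
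$$U-b+B>n+2 .$$

*Proof.* Write $Z=U-b$. We use $B-h\ge1$ throughout. For a violator, every value of $g$ in (5) is finite, so its argument is at most $U$.

**Step 1: constant designs.** Let $F_k(u)=u-kg(u)$. Call $u$ *$k$-admissible* if $kg(u)\le B$ and $F_k(u)\ge-B$. This says exactly that $k$ copies of $u$ form a design. We claim that for $k\le n$ and $k$-admissible $u$, there is $v$ with
$$B/k<g(v)<\infty,\qquad F_k(v)>F_k(u)+1+h.\tag{10}$$

A violator $\ell$ gives $F_k(u+\ell)>F_k(u)+1+g(\ell)$. If $kg(u+\ell)\le B$, then $u+\ell$ is again $k$-admissible, and we repeat from there. The process stops because $F_k\le U$. In its last step $g$ strictly increases, so that step has $\ell>0$ and $g(\ell)\ge h$. This proves (10).

For $j<k$, the point $v$ is $j$-admissible whenever $jg(v)\le B$, because $F_j\ge F_k$. Since $0$ is 1-admissible, (10) with $k=1$ proves the first assertion of the lemma.

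Next we show three bounds, the $k$-th of which requires $k\le n$:
$$\begin{aligned}
U&>F_1(u)+1+h+B &&\text{if $u$ is 1-admissible},&&(11)\\
U&>F_2(u)+1+h+2B &&\text{if $u$ is 2-admissible and }B\le2,&&(12)\\
U&>F_3(u)+2+h+2B &&\text{if $u$ is 3-admissible and }B\le2.&&(13)
\end{aligned}$$
Take $v$ from (10). If $g(v)>B$, then $U\ge v>F_k(u)+1+h+kB$, which suffices for each $k$. This proves (11). Three cases remain.

- If $k=2$ and $B/2<g(v)\le B$, then (11) at $v$ gives $U>F_2(u)+2+2h+3B/2$. This implies (12), as $B\le2$.
- If $k=3$ and $B/2<g(v)\le B$, then (11) at $v$ gives $U>F_3(u)+2+2h+2B$.
- If $k=3$ and $g(v)\le B/2$, then (12) at $v$ gives the same bound.

**Step 2: one or two zeros.** If $kh\le B$, then $k$ zeros form a design. A real $\ell$ with $x=g(\ell)$ violates it exactly when
$$\ell-b>(k+1)x-kh.\tag{14}$$
Such an $\ell$ has $F_k(\ell)\ge-B$. For $j\le k$, it is therefore $j$-admissible whenever $jx\le B$.

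Take $k=1$. If $x>B$, then $Z\ge\ell-b>2B-h\ge B+1$. Otherwise (11) gives $Z>x+1+B$. So $Z+B>2B+1$. This settles $n=1$, and settles every $n$ if $B\ge2$.

Now let $n\ge2$ and $B<2$. Then $2h\le B$, and we take $k=2$.

- If $x>B$, then $Z>3B-2h$.
- If $B/2<x\le B$, then (11) gives $Z>2x-h+1+B$.
- If $x\le B/2$, then (12) gives $Z>x-h+1+2B$.

Each right side is at least $B+2$, so $Z+B>2B+2$. This settles $n=2$, and settles $n=3$ if $B\ge3/2$.

**Step 3: three zeros.** Let $n=3$ and $B<3/2$, so that $3h\le B$. We must show $Z+B>5$, for which $Z>4$ suffices. Among the violators of $(0,0,0)$, choose $\ell$ with $x=g(\ell)$ smallest. By (14),
$$\ell-b>4x-3h.$$
If $x>B$, then $Z>4B-3h\ge4$. If $x\le B/3$, then (13) gives $Z>x+2+2(B-h)\ge4$. So assume $B/3<x\le B$. Then $x>h$, and hence $\ell>0$.

Below we choose a second design with $\sum_ig(u_i)<1$ and take a violator $\ell'$ of it. Then (5) forces $\ell'>0$. Writing $x'=g(\ell')$ and $y=g(\ell+\ell')$, we have $x'\ge h$, $y\ge x$ and $\ell+\ell'\le U$. If $y\le B$, the positive point $\ell+\ell'$ is 1-admissible. By the minimality of $x$,
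$$x'\ge x\qquad\text{or}\qquad \ell'\le b+4x'-3h.\tag{15}$$

*Case $B/3<x\le B/2$.* By (12), $Z>2x+1+2(B-h)\ge2x+3$, so we may assume $x<1/2$. Use the design $(\ell,\ell)$. Its violator satisfies
$$\ell'>b+x'+2(y-x).$$

If $y\le B$, then (11) at $\ell+\ell'$ gives $Z>2x+y+2+B-h\ge3x+3>4$.

If $y>B$, the second alternative in (15) implies $3x'>2(B-x)\ge B$. So $x'>B/3$ under either alternative, and
$$Z\ge\ell-b+\ell'>2x+x'-3h+1+2B>3(B-h)+1\ge4 .$$

*Case $B/2<x\le B$.* By (11), $Z+B>3x+1+2(B-h)\ge3x+3$, so we may assume $x<2/3$. Then $B<4/3$, $h<1/3$ and $x+h<1$. Use the design $(\ell,0)$. Its violator satisfies
$$\ell'>b+2x'-h+y-x.$$

If $y\le B$, then (11) at $\ell+\ell'$ gives $Z>3x+2+B-h>4$.

If $y>B$, then
$$Z+B\ge\ell-b+\ell'+B>3x+2x'-4h+1+2B.$$
Under the first alternative in (15), the right side exceeds $\frac92B-4h+1>5$. Under the second, $2x'>2h+B-x$, so the right side exceeds $2x-2h+1+3B>4B-2h+1\ge5$. ∎
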